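\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\eps}{\epsilon}
\newcommand{\z}{\mathbf{z}}
\newcommand{\KL}[2]{\mathrm{KL}(#1\,\Vert\,#2)}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\MI}{MI}
\DeclareMathOperator{\IMF}{IMF}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}

\title{Exact Convergence Rates of Iterative Proportional Markovian Fitting\\
for Gaussians in Every Dimension and at Every Volatility}
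\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterative Proportional Markovian Fitting (IPMF) is the forward--backward procedure behind diffusion and adversarial Schr\"odinger Bridge (SB) solvers. For Gaussians, its exponential convergence has been proved in dimension one, and in higher dimension for discrete time and large volatility. The remaining cases were conjectured. We prove the conjecture for every dimension, every volatility, every time grid and continuous time, and we determine the exact rates. The errors in the mean, the covariance and the optimality matrix each decay at an explicit geometric rate, which does not depend on the Gaussian starting coupling and is attained by almost every such start. We also prove a non-asymptotic bound in KL divergence with a dimension-free rate. On a fixed grid containing the midpoint, this rate has the optimal worst-case order in both the volatility and the condition number of the marginals.
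\end{abstract}

\section{Introduction}

The Schr\"odinger Bridge (SB) between distributions $p_0$ and $p_1$ is the process with these marginals that is closest to a Wiener process with volatility $\eps$. Two iterative procedures are commonly used to compute it. \textbf{Iterative Proportional Fitting} (IPF), or the Sinkhorn algorithm, corrects the two marginals in turn \citep{debortoli2021}. \textbf{Iterative Markovian Fitting} (IMF) keeps the marginals and corrects the dependence between the endpoints \citep{peluchetti2023,shi2023,gushchin2024}.

\citet{kholkin2026} observed that practical bidirectional implementations of IMF interleave the two procedures, and named the combination \textbf{Iterative Proportional Markovian Fitting} (IPMF). Their main theorem concerns Gaussian marginals on $\R^D$ and Gaussian starting couplings. It gives exponential convergence in two cases: for $D=1$, in continuous time or with one intermediate time; and for $D>1$ in discrete time, provided that $\eps$ exceeds a threshold that grows linearly in $D$ and depends on the start. They conjectured exponential convergence for all $D$, all $\eps>0$ and all types of IMF. The open cases include high dimension with small noise, which is the regime of interest when the SB is used to approximate optimal transport. \textbf{Our contributions:}

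\begin{enumerate}[leftmargin=*]
\item \textbf{Exact rates.} We prove this conjecture and identify the exact rate of each of the three errors in the theorem of Kholkin et al. The covariances need not commute, and the starting coupling may be deterministic (Theorem~\ref{thm:exact}).
\item \textbf{Non-asymptotic bound.} We prove a fully explicit KL bound whose rate depends on neither the dimension nor the start. The number of steps needed for a given accuracy is logarithmic in the dimension and in the initial error (Theorem~\ref{thm:global}).
\item \textbf{Sharpness.} We show that this rate is optimal up to a constant on a fixed grid containing $1/2$, and up to a logarithm in continuous time. We also show that dimension one is exceptional, and that for $D>1$ the bounds of Kholkin et al.\ cannot hold in general without a constant prefactor (\S\ref{sec:illustrations}).
\end{enumerate}

\textbf{Notations.} A grid is a sequence $0=t_0<t_1<\dots<t_N<t_{N+1}=1$ with $N\ge1$, and $w_n=t_n/(1-t_n)$. We write $\|\cdot\|$ for the spectral norm, $|\cdot|$ for the Euclidean norm, and $\langle\cdot,\cdot\rangle$, $\|\cdot\|_F$ for the Frobenius inner product and norm. A scalar added to a matrix stands for that multiple of the identity $I$. For $X,Y\succ0$ we put $|x|_X^2=x^\top Xx$, $\cond(X)=\|X\|\|X^{-1}\|$ and
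\[
\delta(X,Y)=\min\{a\ge0: X\preceq(1+a)Y\}.
\]
The set of couplings of $p_0$ and $p_1$ is $\Pi(p_0,p_1)$, and $\MI$ denotes (conditional) mutual information.

\section{Background}

We recall the Gaussian SB problem in \S\ref{sec:sb}, the IPF and IMF steps in \S\ref{sec:steps}, and IPMF in \S\ref{sec:ipmf}. Throughout, $p_0=\cN(\mu_0,\Sigma_0)$ and $p_1=\cN(\mu_1,\Sigma_1)$ with $\Sigma_0,\Sigma_1\succ0$.

\subsection{Schr\"odinger Bridge (SB) Problem}\label{sec:sb}

The static SB $q^*$ minimizes $\frac1{2\eps}\E_q|x_1-x_0|^2+\int q\log q$ over $q\in\Pi(p_0,p_1)$. The dynamic SB joins its endpoints by Brownian bridges with volatility $\eps$. For a nondegenerate Gaussian $q(x_0,x_1)$, write its covariance and precision as
\begin{equation}\label{eq:blocks}
C=\begin{pmatrix}Q&P\\P^\top&S\end{pmatrix},\qquad
C^{-1}=\begin{pmatrix}U_q&-A^\top\\-A&V_q\end{pmatrix}.
\end{equation}
The block $A=S^{-1}P^\top(Q-PS^{-1}P^\top)^{-1}$ is the \textbf{optimality matrix} of \citet[Theorem 3.1]{kholkin2026}: $q$ is the static SB between its own marginals if and only if $A=\eps^{-1}I$.

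\subsection{IPF and IMF steps}\label{sec:steps}

The IPF projections are $\proj_0q=p_0(x_0)q(x_1|x_0)$ and $\proj_1q=p_1(x_1)q(x_0|x_1)$.

The reciprocal projection $q^{\mathcal R}$ of a coupling $q$ is the law of
\[
X_t=(1-t)X_0+tX_1+\sqrt\eps\,b_t,\qquad (X_0,X_1)\sim q,
\]
where $b$ is an independent standard Brownian bridge. In discrete time we restrict it to the grid, and its Markovian projection $q^{\mathcal M}$ is the Markov chain with the same laws of the pairs $(X_{t_n},X_{t_{n+1}})$. In continuous time, $q^{\mathcal M}$ is the diffusion with initial law $q(x_0)$, volatility $\eps$ and drift $\E[X_1-X_t\mid X_t=x]/(1-t)$. In both cases $\IMF(q)$ denotes the endpoint coupling of $q^{\mathcal M}$. It has the same marginals as $q$, and it is Gaussian when $q$ is.

\subsection{Iterative Proportional Markovian Fitting (IPMF)}\label{sec:ipmf}

With the indexing of \citet{kholkin2026}, one IPMF step acts on couplings by
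\begin{equation}\label{eq:ipmf}
q^{4k+2}=\proj_1\IMF(q^{4k}),\qquad q^{4k+4}=\proj_0\IMF(q^{4k+2}).
\end{equation}
By a \emph{Gaussian start} we mean a Gaussian $q^0$ with marginals $p_0$ and $\cN(\nu_0,S_0)$, where $S_0\succ0$. Its joint covariance may be singular, as it is for the identity coupling. The iterates have the form
\[
q^{4k}=\cN\left(\begin{pmatrix}\mu_0\\\nu_k\end{pmatrix},\begin{pmatrix}\Sigma_0&P_k\\P_k^\top&S_k\end{pmatrix}\right).
\]
They are nondegenerate for $k\ge1$ (Lemma~\ref{lem:corr}), and $A_k$ denotes their optimality matrices.

\section{Convergence of IPMF for Gaussians}

We state the exact rates in \S\ref{sec:exact} and the non-asymptotic bound in \S\ref{sec:global}. The proofs are in Appendix~\ref{app:proofs}.

\subsection{Exact rates}\label{sec:exact}

The rates are expressed through $q^*$. Its largest canonical correlation $\rho\in(0,1)$ and its scaled conditional precisions $U=\eps U_{q^*}$, $V=\eps V_{q^*}$ are known in closed form \citep[see][]{janati2020}:
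\begin{equation}\label{eq:UV}
\frac{\rho}{1-\rho^2}=\frac{\|\Sigma_1^{1/2}\Sigma_0^{1/2}\|}{\eps},\qquad
V=\Sigma_1^{-1/2}\Big(\frac\eps2+\Big(\frac{\eps^2}4+\Sigma_1^{1/2}\Sigma_0\Sigma_1^{1/2}\Big)^{1/2}\Big)\Sigma_1^{-1/2},
\end{equation}
and $U$ is obtained from $V$ by exchanging $\Sigma_0$ and $\Sigma_1$. Define two linear operators on $\R^{D\times D}$:
\begin{align}
\cH E&=VEU+E^\top,\label{eq:H}\\
\cG E&=\begin{cases}
\displaystyle\sum_{n=1}^N\big[(V+w_n)^{-1}-(V+w_{n+1})^{-1}\big]\,E\,(U+w_n^{-1})^{-1}&\text{in discrete time},\\[4mm]
\displaystyle\int_0^\infty(V+w)^{-2}\,E\,(U+w^{-1})^{-1}\,dw&\text{in continuous time},
\end{cases}\label{eq:G}
\end{align}
where $(V+w_{N+1})^{-1}=0$. Both are symmetric and positive definite (Appendix~\ref{app:linear}). Put
\begin{equation}\label{eq:rates}
\alpha=\rho^2,\qquad \beta=1-\lambda_{\min}(\cH\cG)=1-\min_{E\ne0}\frac{\langle E,\cG E\rangle}{\langle E,\cH^{-1}E\rangle}.
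\end{equation}

\textbf{Main result.} These two numbers govern IPMF in all cases.

\begin{theorem}[Exact rates of IPMF for Gaussians]\label{thm:exact}
Let $D\ge1$ and $\eps>0$ be arbitrary, and run IPMF on any grid or in continuous time. Then $\alpha,\beta\in(0,1)$, and for every Gaussian start the limits
\begin{equation}\label{eq:limits}
\lim_{k\to\infty}\frac{\nu_k-\mu_1}{\alpha^{k}},\qquad
\lim_{k\to\infty}\frac{S_k-\Sigma_1}{\alpha^{2k}},\qquad
\lim_{k\to\infty}\frac{A_k-\eps^{-1}I}{\beta^{2k}}
\end{equation}
exist and are finite. For Lebesgue almost every start $(\nu_0,S_0,P_0)$, all three limits are nonzero. Consequently, $\KL{q^{4k}}{q^*}$ and $\KL{q^*}{q^{4k}}$ are $O(\max\{\rho,\beta\}^{4k})$ for every Gaussian start, and $\Theta(\max\{\rho,\beta\}^{4k})$ for almost every one.
\end{theorem}

\subsection{A non-asymptotic bound}\label{sec:global}

Fix an intermediate grid time $t$, or any $t\in(0,1)$ in continuous time. Let $w=t/(1-t)$, $\sigma_i^2=\|\Sigma_i\|$, $\kappa=\min\{\cond(\Sigma_0),\cond(\Sigma_1)\}$, and
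\begin{equation}\label{eq:constants}
m=\frac{(\sigma_0/\sqrt w+\sigma_1\sqrt w)^2}{\eps},\qquad r=\frac{\sigma_0\sigma_1}{\eps},\qquad
\eta=r\min\{r,\sqrt\kappa\},\qquad \tau=1+3m+32\eta.
\end{equation}
We always have $m\ge4r$, with equality for $w=\sigma_0/\sigma_1$. The initial error is measured by
\[
d_0=\max\{\delta(S_0,\Sigma_1),\delta(\Sigma_1,S_0)\},\qquad
M_0=\max\big\{|\nu_0-\mu_1|^2_{S_0^{-1}},\,|\nu_0-\mu_1|^2_{\Sigma_1^{-1}}\big\}.
\]

\begin{theorem}[Global convergence at a dimension-free rate]\label{thm:global}
In the setting of Theorem~\ref{thm:exact}, let $k_0=\lceil(1+m)\log(1+2(1+m)d_0)\rceil$. For every Gaussian start and every $k>k_0$,
\begin{equation}\label{eq:global}
\KL{q^{4k}}{q^*}\le5(1+m)(D+M_0)\Big(1-\frac1\tau\Big)^{k-k_0}.
\end{equation}
If moreover $q^0\in\Pi(p_0,p_1)$, then for every $k\ge0$,
\begin{equation}\label{eq:globalimf}
\KL{q^{4k}}{q^*}\le\Big(1-\frac1{1+2m+16\eta}\Big)^{2k}\KL{q^0}{q^*}.
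\end{equation}
\end{theorem}

\begin{proof}[Proof idea]
For small $\eps$ the IMF step need not contract $\|A-\eps^{-1}I\|$ (Proposition~\ref{prop:sharp}). We track instead the divergence $J(q)$ from $q$ to the SB between \emph{its own} marginals. An IMF step lowers $J$ by at least $\MI(X_0;X_1|X_t)$, and a determinant inequality shows that this is a fixed fraction of $J$. An IPF step can raise $J$, but only by a factor controlled by the current covariance error. That error decays geometrically whatever the value of $J$, because the noise in the Markovian projection weakens correlations. This proves Theorem~\ref{thm:global}. Near $q^*$, each of the three errors is updated by a linear map applied to that same error. Computing these maps at $q^*$ gives Theorem~\ref{thm:exact}.
\end{proof}

\textbf{Related works and our novelty.} The closest result is Theorem~3.2 of \citet{kholkin2026}; see Table~\ref{tab:comparison}. From that paper we take the optimality matrix, its invariance under IPF and the update identities \eqref{eq:update}. It also proves weak convergence, without a rate, for bounded supports. For pure IMF, \citet{gentiloni2025} obtain exponential convergence for strongly or weakly log-concave marginals when the time horizon, that is $\eps$, is large enough. \citet{sokolov2025} obtain it on finite state spaces by bounding from below the entropy decrease of each projection. We share that strategy, and we use the Pythagorean identities of \citet{shi2023,peluchetti2023,gushchin2024}. For pure IPF between Gaussians, geometric convergence is known \citep{debortoli2021} and sharp rates are due to \citet{akyildiz2024}. The factor $\alpha$ is the IPF rate. What is new about it is that the interleaved IMF steps leave it unchanged. \citet{hertrich2025} report numerically that iterated noisy rectification, that is IMF, can be very slow for small noise, and they suggest a local analysis. To our knowledge, the formula for $\beta$ is new even for pure IMF.

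\begin{table}[h]
\centering\small
\begin{tabular}{lllll}
\toprule
&Dimension&Volatility&Time&Rates\\
\midrule
Kholkin et al.&$D=1$&any&$N=1$ or continuous&upper bounds, depend on the start\\
Kholkin et al.&$D>1$&large&discrete&upper bounds, depend on the start\\
This work&any&any&any grid or continuous&exact, independent of the start\\
\bottomrule
\end{tabular}
\caption{Exponential convergence of IPMF for Gaussians.}\label{tab:comparison}
\end{table}

\section{Analytical Illustrations}\label{sec:illustrations}

This section draws consequences from the formula for $\beta$. The proofs are in Appendix~\ref{app:illustrations}.

\subsection{The role of the grid and of the dimension}

\begin{proposition}\label{prop:examples}
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item Adding points to the grid never increases $\beta$, and continuous time gives the smallest value.
\item Fix the marginals and the type of IMF, and let $\eps\to0$. Then $1-\beta=\Theta(1)$ if $D=1$, and $1-\beta=\Theta(\eps)$ if $D\ge2$.
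\item Let $D\ge2$ and $\Sigma_0=\Sigma_1=\sigma^2I$. Then
\[
\beta=\frac{2\rho}{1+\rho}\quad\text{for }N=1,\ t_1=\tfrac12,\qquad\qquad
\beta=\frac{2\rho^2\log(1/\rho)}{1-\rho^2}\quad\text{in continuous time}.
\]
\end{enumerate}
\end{proposition}

The slow directions in (c) are antisymmetric perturbations of the cross-covariance, that is, infinitesimal rotations. They do not exist when $D=1$. The first value in (c) exceeds $\rho$, so optimality is the bottleneck on the coarse grid. The second is below $\rho$, so marginal matching is the bottleneck in continuous time.

\subsection{Sharpness of the bounds}

\begin{proposition}\label{prop:sharp}
For $r,\kappa\ge1$, let $\Sigma_0=\eps r\diag(1,1/\kappa)$ and $\Sigma_1=\eps r\diag(1/\kappa,1)$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item We have $1-\beta\le4\ell/\eta$, where $\ell=\min\{N,\,1+2\log\min\{r,\sqrt\kappa\}\}$ and $N=\infty$ in continuous time.
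\item In continuous time, for every $c>0$ there are $r,\kappa$ and a nondegenerate Gaussian $q^0\in\Pi(p_0,p_1)$ such that $\|A_1-\eps^{-1}I\|>c\,\|A_0-\eps^{-1}I\|$.
\end{enumerate}
\end{proposition}

For these marginals, the choice $t=1/2$ gives $\tau\le45\eta$. On the other hand, by Theorem~\ref{thm:exact}, a bound $\KL{q^{4k}}{q^*}=O((1-1/\tau')^k)$ for all Gaussian starts forces $1/\tau'\le1-\beta^4\le16\ell/\eta$. So the time scale $\tau$ in Theorem~\ref{thm:global} cannot be reduced here by more than a factor $720\,\ell$, for any $r,\kappa\ge1$. In particular, on a fixed grid containing $1/2$, its worst-case order is $\eps^{-1}$ for well-conditioned marginals and $\eps^{-2}$ without a bound on the condition number.

Part (b) shows that the inequality $\|A_k-\eps^{-1}I\|\le\beta^{2k}\|A_0-\eps^{-1}I\|$, which Kholkin et al.\ prove in their cases, fails in general for every choice of $\beta<1$. Exponential convergence must therefore be stated with a prefactor.

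\appendix

\section{Discussion}

\textbf{Potential impact.} Gaussians are a standard test case for SB solvers. Formula \eqref{eq:rates} gives the decay that an exact solver must show on such a test, which helps to separate slow outer iterations from approximation error. It also allows time grids to be compared before any training.

\textbf{Limitations.} As in the theorem we extend, the projections are exact and both the marginals and the start are Gaussian. We do not address the non-Gaussian part of the conjecture of Kholkin et al. In continuous time, the rates in Theorem~\ref{thm:exact} are exact, but the rate in Theorem~\ref{thm:global} matches our lower bound only up to a logarithm.

\section{Theoretical Analysis for Gaussians}\label{app:proofs}

Dividing the space variable by $\sqrt\eps$ replaces $(\Sigma_i,A,\eps)$ by $(\Sigma_i/\eps,\eps A,1)$. It leaves $U$, $V$ and all the constants in the theorems unchanged. \textbf{We therefore take $\eps=1$.} The proof has six parts.

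\textbf{1)} Appendix~\ref{app:plans} collects facts on Gaussian plans and defines the optimality gap $J$.

\textbf{2)} Appendix~\ref{app:continuous} reduces continuous time to grids.

\textbf{3)} Appendix~\ref{app:ipf} controls the marginals and the effect of IPF on $J$.

\textbf{4)} Appendix~\ref{app:imf} shows that IMF contracts $J$, and Appendix~\ref{app:global} deduces Theorem~\ref{thm:global}.

\textbf{5)} Appendix~\ref{app:linear} linearizes the IMF step, and Appendix~\ref{app:exact} deduces Theorem~\ref{thm:exact}.

\textbf{6)} Appendix~\ref{app:illustrations} proves the propositions of \S\ref{sec:illustrations}.

All couplings below are Gaussian, with marginal covariances $Q,S\succ0$. We write $m_q,r_q,\eta_q$ for the constants \eqref{eq:constants} computed from $(Q,S)$ in place of $(\Sigma_0,\Sigma_1)$. A tilde marks the parameters of $\tilde q=\IMF(q)$, and a star those of $q^*$. Covariances evolve independently of means, so we center all variables whenever a statement involves only covariances.

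\subsection{Gaussian plans and the optimality gap}\label{app:plans}

Let $R=Q^{-1/2}PS^{-1/2}$. The coupling is nondegenerate if and only if $\|R\|<1$. In that case $B=S^{1/2}AQ^{1/2}$ satisfies
\begin{equation}\label{eq:AR}
B=R^\top(I-RR^\top)^{-1},\qquad R^\top=2B\big(I+(I+4B^\top B)^{1/2}\big)^{-1},
\end{equation}
where the second formula inverts the first by the singular value decomposition. Hence $(Q,S,A)$, with $A\in\R^{D\times D}$ arbitrary, are real-analytic coordinates on nondegenerate covariances.

An IPF projection multiplies the density by a function of one endpoint, so it preserves $A$. If $A=I$, the density has the form $f(x_0)e^{-|x_1-x_0|^2/2}g(x_1)$. Then $q^{\mathcal R}$ is Markov and $\IMF(q)=q$. In this case the Schur complement formula and the law of total covariance give
\begin{equation}\label{eq:riccati}
U_q=Q^{-1}+V_q^{-1},\qquad S=V_q^{-1}+V_q^{-1}QV_q^{-1}.
\end{equation}
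Equations \eqref{eq:AR} and \eqref{eq:riccati} yield \eqref{eq:UV}.

For nondegenerate $q$, let $\bar q$ be the Gaussian with the same marginals and with $A=I$. A bar marks its parameters. The \emph{optimality gap} is
\begin{equation}\label{eq:J}
J(q)=\KL{q}{\bar q}=\Tr(\bar P-P)+\tfrac12\log\det\bar C-\tfrac12\log\det C.
\end{equation}
It does not depend on the means. If $q^\circ$ is any Gaussian with $A=I$, then $\log(\bar q/q^\circ)$ is a function of $x_0$ plus a function of $x_1$. It has the same mean under $q$ and $\bar q$, so
\begin{equation}\label{eq:pyth}
\KL{q}{q^\circ}=J(q)+\KL{\bar q}{q^\circ}.
\end{equation}
Finally, let $q',q''$ be nondegenerate with the same marginals, and let $\Delta=P'-P''$. Condition on $x_0$, or on $x_1$, and keep only the contribution of the conditional means to the divergence. This gives
\begin{equation}\label{eq:means}
2\,\KL{q'}{q''}\ge\max\left\{\frac{\Tr(\Delta V_{q''}\Delta^\top)}{\|Q\|},\ \frac{\Tr(\Delta^\top U_{q''}\Delta)}{\|S\|}\right\}.
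\end{equation}

\subsection{Continuous time as a limit of grids}\label{app:continuous}

\begin{lemma}[Grid limit]\label{lem:grid}
Each real point $(Q,S,P)$ with $Q,S\succ0$ and $C\succeq0$ has a complex neighborhood on which the map $(Q,S,P)\mapsto\tilde P$ extends holomorphically, for every grid and in continuous time. On this neighborhood the grid maps converge uniformly to the continuous-time map as the mesh tends to zero.
\end{lemma}

\begin{proof}
Let $C_{s,s'}=\Cov(X_s,X_{s'})$ under $q^{\mathcal R}$. For $s\le s'$,
\[
C_{s,s'}=C_{s,s}+(s'-s)F_s,\qquad F_s=(1-s)(P-Q)+s(S-P^\top-I).
\]
The matrix $C_{s,s}$ is polynomial in $(s,Q,S,P)$. At the given point it is positive definite for every $s\in[0,1]$. So on a small complex neighborhood, $B_s=C_{s,s}^{-1}F_s$ is holomorphic in the parameters, and it is bounded together with its derivative in $s$. Composing the regressions along the Markov chain gives
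\[
\tilde P=Q\prod_{n=0}^NC_{t_n,t_n}^{-1}C_{t_n,t_{n+1}}=Q\prod_{n=0}^N\big(I+(t_{n+1}-t_n)B_{t_n}\big),
\]
with factors ordered from left to right. This is the Euler scheme for $\dot Y_s=Y_sB_s$, $Y_0=Q$. In continuous time the drift is affine with linear part $B_s^\top$, so $\tilde P=Y_1$. The Euler scheme converges uniformly under the stated bounds.
\end{proof}

Thus the one-step inequalities below need only be proved on grids containing $t$. They pass to continuous time in the limit, and so do derivatives of the IMF map. Reversing time shows that the backward diffusion gives the limit of the same grid couplings. So \eqref{eq:ipmf} is indeed the bidirectional procedure in continuous time as well.

\subsection{IPF step analysis}\label{app:ipf}

We first bound the correlations that an IMF step passes to the next IPF step. The bound depends on $S$ only through the tested direction. This will make the rate independent of the start.

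\begin{lemma}[Correlation after an IMF step]\label{lem:corr}
Let $q$ be possibly degenerate, let $|x|=1$ and let $b\ge|S^{1/2}x|$. Then
\[
|\tilde Rx|^2\le\frac{m(b)}{1+m(b)},\qquad\text{where }\ m(b)=\big(\sqrt{\|Q\|/w}+b\sqrt w\big)^2.
\]
In particular, $\|\tilde R\|^2\le m_q/(1+m_q)$, the coupling $\tilde q$ is nondegenerate, and $J(\tilde q)\le Dm_q$.
\end{lemma}

\begin{proof}
Use the time variable $u=(1-s)/s$. Under $q^{\mathcal R}$,
\[
Y_u:=X_s/s=X_1+uX_0+W_u,
\]
where $W$ is a standard Brownian motion independent of $(X_0,X_1)$. The grid times in $[t,1]$ become $0=u_0<\dots<u_l=1/w$. Put $h_i=u_{i+1}-u_i$ and define
\[
f_0=x^\top S^{-1/2}X_1,\qquad f_{i+1}=\E[f_i\mid Y_{u_{i+1}}],\qquad a_i=\E f_i^2,\qquad c_i=\E[f_iY_{u_i}].
\]
Then $1=a_0\ge a_1\ge\cdots$. The chain $q^{\mathcal M}$ has the same consecutive pairs as $q^{\mathcal R}$, so $f_i$, viewed as a function of $Y_{u_i}$, equals $\E_{q^{\mathcal M}}[f_0\mid Y_{u_i}]$. Since $|\tilde Rx|^2$ is the variance of $\E_{q^{\mathcal M}}[f_0\mid X_0]$, it is at most $a_l$. We may assume $a_l>0$, so that all $a_i$ and $c_i$ are nonzero.

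The increment $W_{u_{i+1}}-W_{u_i}$ is independent of $(f_i,X_0,Y_{u_i})$. This has two consequences. First,
\[
c_{i+1}=\E[f_iY_{u_{i+1}}]=c_i+h_i\E[f_iX_0].
\]
As $c_0=S^{1/2}x$ and $|\E[f_iX_0]|\le\|Q\|^{1/2}$, we get $|c_i|^2\le(b+\|Q\|^{1/2}/w)^2=m(b)/w$. Second, regressing $Y_{u_{i+1}}$ on $f_i$ gives $\Cov(Y_{u_{i+1}})\succeq c_{i+1}c_{i+1}^\top/a_i+h_iI$. Therefore
\[
a_{i+1}=c_{i+1}^\top\Cov(Y_{u_{i+1}})^{-1}c_{i+1}\le\Big(\frac1{a_i}+\frac{h_i}{|c_{i+1}|^2}\Big)^{-1}.
\]
Summing the increments of $1/a_i$ yields $1/a_l\ge1+1/m(b)$, which is the first claim. The choice $b=\|S\|^{1/2}$ gives the bound on $\|\tilde R\|$.

For the last claim, use $\|\bar P\|,\|\tilde P\|\le r_q$, $\det\bar C\le\det Q\det S$ and $\det\tilde C=\det Q\det S\det(I-\tilde R^\top\tilde R)$ in \eqref{eq:J}. Since $4r_q\le m_q$, we obtain $J(\tilde q)\le2Dr_q+\frac D2\log(1+m_q)\le Dm_q$.
\end{proof}

\begin{lemma}[Half of an IPMF step]\label{lem:half}
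Let $q$ have marginals $p_0$ and $\cN(\mu_1+\zeta,S)$. Let $\cN(\mu_0+\zeta',Q')$ be the first marginal of $q'=\proj_1\tilde q$. With $K=\tilde PS^{-1}$,
\begin{equation}\label{eq:update}
\zeta'=-K\zeta,\qquad Q'-\Sigma_0=-K(S-\Sigma_1)K^\top.
\end{equation}
Moreover, with $\theta=m/(1+m)$:
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item $\delta(\Sigma_0,Q')\le\delta(S,\Sigma_1)$ and $\delta(Q',\Sigma_0)\le\theta\,\delta(\Sigma_1,S)$;
\item $|\zeta'|_{(Q')^{-1}}\le|\zeta|_{\Sigma_1^{-1}}$ and $|\zeta'|_{\Sigma_0^{-1}}\le\|\tilde R\|\,|\zeta|_{S^{-1}}$;
\item $J(q')\le(1+\delta(\Sigma_1,S))\,J(\tilde q)$.
\end{enumerate}
The same statements, with the endpoints exchanged, hold for the other half of the step.
\end{lemma}

\begin{proof}
The projection keeps the regression matrix $K$ and the conditional covariance $\Sigma_{0|1}\succ0$ of $x_0$ given $x_1$. Thus $\zeta'=-K\zeta$ and
\[
\Sigma_0=\Sigma_{0|1}+KSK^\top,\qquad Q'=\Sigma_{0|1}+K\Sigma_1K^\top.
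\]
This gives \eqref{eq:update} and the first inequality of (i). It also gives $\|(Q')^{-1/2}K\Sigma_1^{1/2}\|\le1$. Together with $\Sigma_0^{-1/2}K=\tilde RS^{-1/2}$, this proves (ii).

For the second inequality of (i), let $a=\delta(\Sigma_1,S)$ and $Y=S^{-1/2}\Sigma_1S^{-1/2}$. Let $\Pi_+$ be the spectral projection of $Y$ for the eigenvalues that are at least $1$. Then $Y-I\preceq a\Pi_+$, so
\[
\Sigma_0^{-1/2}(Q'-\Sigma_0)\Sigma_0^{-1/2}=\tilde R(Y-I)\tilde R^\top\preceq a\,\|\tilde R\Pi_+\|^2I.
\]
A unit vector $x$ in the range of $\Pi_+$ satisfies
\[
|S^{1/2}x|^2\le\sigma_1^2\,x^\top S^{1/2}\Sigma_1^{-1}S^{1/2}x=\sigma_1^2\,x^\top Y^{-1}x\le\sigma_1^2.
\]
Lemma~\ref{lem:corr} with $b=\sigma_1$ now gives $\|\tilde R\Pi_+\|^2\le\theta$.

For (iii), set all means to zero. The divergence $\KL{\tilde q(\cdot|x_1)}{\bar q(\cdot|x_1)}$ has the form $c+x_1^\top Bx_1$ with $c\ge0$ and $B\succeq0$. Its average under $\cN(0,S)$ is $J(\tilde q)$. Its average under $\cN(0,\Sigma_1)$ is therefore at most $(1+a)J(\tilde q)$, and it equals $\KL{q'}{\proj_1\bar q}$. Since $\proj_1\bar q$ has $A=I$, this divergence is at least $J(q')$ by \eqref{eq:pyth}.

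Time reversal exchanges $\sigma_0$ with $\sigma_1$ and $w$ with $1/w$. It preserves $m$, which proves the last statement.
\end{proof}

\begin{lemma}[From the two errors to the divergence]\label{lem:combine}
If a nondegenerate $q$ has marginals $p_0$ and $q_1$, then $\KL{q}{q^*}\le J(q)+(1+m)\KL{q_1}{p_1}$.
\end{lemma}

\begin{proof}
By \eqref{eq:pyth}, $\KL{q}{q^*}\le J(q)+\KL{\hat q}{q^*}$ for every nondegenerate Gaussian $\hat q\in\Pi(p_0,q_1)$. To choose $\hat q$, take affine coordinates $x,y$ at the two endpoints in which $p_0$ and $p_1$ are standard. Write $q_1=\cN(\zeta,\Theta^2)$ with $\Theta\succ0$, and let $\hat q$ be the law of $(x,\Theta y+\zeta)$ for $(x,y)\sim q^*$.

Under $q^*$, $y$ given $x$ has mean $R_*^\top x$ and precision $\Omega=(I-R_*^\top R_*)^{-1}$. Since $\IMF(q^*)=q^*$, Lemma~\ref{lem:corr} gives $\Omega\preceq(1+m)I$. A change of variables and the identity $\E[(y-R_*^\top x)y^\top]=\Omega^{-1}$ give
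\[
\KL{\hat q}{q^*}=\big[\Tr(\Theta-I)-\log\det\Theta\big]+\tfrac12\E|(\Theta-I)y+\zeta|^2_\Omega.
\]
The bracket is nonnegative, and the same expression with $I$ in place of $\Omega$ equals $\KL{q_1}{p_1}$.
\end{proof}

\subsection{IMF step analysis}\label{app:imf}

Let $q$ be nondegenerate, and work on a grid. Both $q^{\mathcal M}$ and $\bar q^{\mathcal R}$ are Markov. So $\log(q^{\mathcal M}/\bar q^{\mathcal R})$ is a sum of functions of consecutive pairs, and it has the same mean under $q^{\mathcal R}$ and $q^{\mathcal M}$. With data processing, this gives the usual descent inequality
\begin{equation}\label{eq:descent}
J(q)=\KL{q^{\mathcal R}}{\bar q^{\mathcal R}}=\KL{q^{\mathcal R}}{q^{\mathcal M}}+\KL{q^{\mathcal M}}{\bar q^{\mathcal R}}\ge\KL{q^{\mathcal R}}{q^{\mathcal M}}+J(\tilde q).
\end{equation}
Let $T=(w^{-1/2}I,\ w^{1/2}I)^\top\in\R^{2D\times D}$. Under $q^{\mathcal R}$, the vector $X_t/\sqrt{t(1-t)}$ equals $T^\top\binom{X_0}{X_1}$ plus independent standard Gaussian noise. Hence the covariance $\Gamma$ of $(X_0,X_1)$ given $X_t$ satisfies
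\begin{equation}\label{eq:posterior}
\Gamma^{-1}=C^{-1}+TT^\top=\begin{pmatrix}U_q+w^{-1}&-E^\top\\-E&V_q+w\end{pmatrix},\qquad E=A-I.
\end{equation}

\begin{lemma}[IMF contracts the optimality gap]\label{lem:imf}
For every nondegenerate $q$,
\[
J(q)-J(\tilde q)\ \ge\ \MI(X_0;X_1|X_t)\ \ge\ \frac{J(q)}{1+2m_q+16\eta_q},
\]
where the mutual information is taken under $q^{\mathcal R}$.
\end{lemma}

\begin{proof}
Under $q^{\mathcal M}$ the endpoints are independent given $X_t$. Thus $\KL{q^{\mathcal R}}{q^{\mathcal M}}\ge\MI(X_0;X_1|X_t)$, and the first inequality follows from \eqref{eq:descent}.

For the second, write $J=J(q)$, $\Delta=\bar P-P$ and $\hat\Delta=\bar C-C$. The diagonal blocks of $\hat\Delta$ vanish, so $\Gamma+s\hat\Delta$ has the same diagonal blocks $\Gamma_{00},\Gamma_{11}$ as $\Gamma$. Whenever $\Gamma+s\hat\Delta\succ0$, Fischer's determinant inequality gives
\begin{equation}\label{eq:fischer}
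2\MI(X_0;X_1|X_t)=\log\frac{\det\Gamma_{00}\det\Gamma_{11}}{\det\Gamma}\ge\log\frac{\det(\Gamma+s\hat\Delta)}{\det\Gamma}.
\end{equation}
We estimate the right-hand side for $0<s\le1/(1+2m_q)$.

\textbf{Factorization.} Let $C_s=(1-s)C+s\bar C$, and let $q_s$ be the Gaussian with this covariance and the marginals of $q$. By \eqref{eq:posterior} and Sylvester's determinant identity,
\begin{equation}\label{eq:factor}
\frac{\det(\Gamma+s\hat\Delta)}{\det\Gamma}=\det(C^{-1}C_s+sTT^\top\hat\Delta)=\frac{\det C_s}{\det C}\,\det(I+Z),
\end{equation}
where, using $C_s^{-1}C=I-sC_s^{-1}\hat\Delta$,
\[
Z=sT^\top\hat\Delta C_s^{-1}CT=s(\Delta+\Delta^\top)-s^2\Upsilon,\qquad \Upsilon=T^\top\hat\Delta C_s^{-1}\hat\Delta T\succeq0.
\]
With $B=C^{-1/2}\hat\Delta C^{-1/2}\succ-I$, we have $\hat\Delta C_s^{-1}C=C^{1/2}B(I+sB)^{-1}C^{1/2}\succeq-C/(1-s)$. Also $T^\top CT\preceq m_qI$. Hence
\[
Z\succeq-\frac{sm_q}{1-s}I\succeq-\tfrac12I.
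\]
In particular, \eqref{eq:factor} never vanishes in our range of $s$, so $\Gamma+s\hat\Delta\succ0$ by continuity from $s=0$.

By concavity, $\log\det(I+Z+s^2\Upsilon)\le\log\det(I+Z)+2s^2\Tr\Upsilon$. The eigenvalues of $Z+s^2\Upsilon=s(\Delta+\Delta^\top)$ are at least $-1/2$, and $\log(1+x)\ge x-x^2$ for $x\ge-1/2$. Therefore
\begin{equation}\label{eq:Z}
\log\det(I+Z)\ge2s\Tr\Delta-4s^2\|\Delta\|_F^2-2s^2\Tr\Upsilon.
\end{equation}

\textbf{The term $\Tr\Upsilon$.} We absorb it into the concavity gap
\[
G=\log\det C_s-(1-s)\log\det C-s\log\det\bar C=2(1-s)\KL{q}{q_s}+2s\,\KL{\bar q}{q_s}.
\]
Apply \eqref{eq:means} to both divergences. Since $(1-s)s^2+s(1-s)^2=s(1-s)$,
\[
\Tr(\Delta V_{q_s}\Delta^\top)\le\frac{\|Q\|\,G}{s(1-s)},\qquad \Tr(\Delta^\top U_{q_s}\Delta)\le\frac{\|S\|\,G}{s(1-s)}.
\]
The two blocks of $\hat\Delta T$ are $w^{1/2}\Delta$ and $w^{-1/2}\Delta^\top$. The triangle inequality for $\|C_s^{-1/2}\,\cdot\,\|_F$ gives
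\[
\Tr\Upsilon\le\Big(\sqrt{w\Tr(\Delta^\top U_{q_s}\Delta)}+\sqrt{w^{-1}\Tr(\Delta V_{q_s}\Delta^\top)}\Big)^2\le\frac{m_qG}{s(1-s)}.
\]
Thus $2s^2\Tr\Upsilon\le G$.

\textbf{The term $\|\Delta\|_F^2$.} By \eqref{eq:means}, $\|\Delta\|_F^2\le2J\|Q\|\|V_{\bar q}^{-1}\|$. By \eqref{eq:riccati}, $\|V_{\bar q}^{-1}\|\le\|S\|$ and $\|V_{\bar q}^{-1}\|^2\le\|S\|\|Q^{-1}\|$. So $\|\Delta\|_F^2\le2Jr_q\min\{r_q,\sqrt{\cond(Q)}\}$. The same holds with $\cond(S)$ by symmetry, and hence $\|\Delta\|_F^2\le2\eta_qJ$.

\textbf{Conclusion.} By \eqref{eq:J}, $\log(\det C_s/\det C)+2s\Tr\Delta=G+2sJ$. Combining this with \eqref{eq:fischer}--\eqref{eq:Z} and the last two estimates gives
\[
\MI(X_0;X_1|X_t)\ge s(1-4s\eta_q)J.
\]
Put $a=1+2m_q$ and take $s=1/(a+8\eta_q)$. Then $s(1-4s\eta_q)=(a+4\eta_q)/(a+8\eta_q)^2\ge1/(a+16\eta_q)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:global}}\label{app:global}

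\begin{proof}
If $q^0\in\Pi(p_0,p_1)$, the IPF projections do nothing and $J=\KL{\cdot}{q^*}$. So \eqref{eq:globalimf} follows from Lemma~\ref{lem:imf}, its right-hand side being infinite when $q^0$ is degenerate. We turn to \eqref{eq:global}.

\textbf{Marginals.} Each coupling $\pi_j=q^{2j}$ has one exact marginal: the first for even $j$, the second for odd $j$. Define $d_j$ and $M_j$ from the other marginal and its target, in the same way as $d_0$ and $M_0$. Lemma~\ref{lem:half}(i) and (ii) give
\[
d_{j+1}\le d_j,\qquad d_{j+2}\le\theta d_j,\qquad M_{j+1}\le M_j.
\]
Let $j_0=2k_0$. Since $\theta\le e^{-1/(1+m)}$, the choice of $k_0$ ensures $d_{j_0}\le1/(2(1+m))$. Hence $\sum_{j\ge j_0}d_j\le2d_{j_0}/(1-\theta)\le1$, and $\prod_{j\ge j_0}(1+d_j)\le e$.

For $j\ge j_0$ the inexact covariance lies between $2/3$ and $3/2$ times its target. So $m_{\pi_j}\le\frac32m$ and $\eta_{\pi_j}\le(\frac32)^{3/2}\eta\le2\eta$.

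\textbf{Contraction.} Put $\gamma=1-1/\tau$. Let $\xi_j\le M_0$ be the squared mean error of $\pi_j$, in the norm given by the inverse target covariance. For $j\ge j_0$, Lemmas~\ref{lem:corr} and~\ref{lem:half}(ii) give $\xi_{j+1}\le\gamma(1+d_j)\xi_j$. Lemma~\ref{lem:half}(iii), with Lemma~\ref{lem:corr} for the first half step and Lemma~\ref{lem:imf} for the later ones, gives
\[
J(\pi_{j_0+1})\le(1+d_{j_0})\tfrac32Dm,\qquad J(\pi_{j+1})\le\gamma(1+d_j)J(\pi_j)\quad(j>j_0).
\]
For $n=k-k_0\ge1$ we obtain, using $\theta\le\gamma$,
\[
J(q^{4k})\le\tfrac32eDm\,\gamma^{2n-1},\qquad \xi_{2k}\le eM_0\gamma^{2n},\qquad d_{2k}\le\tfrac12\gamma^n.
\]

\textbf{Final bound.} For $x\in[(1+d)^{-1},1+d]$ we have $x-1-\log x\le(x-1)^2/x\le d^2$. Applied to the eigenvalues of $\Sigma_1^{-1}S_k$, this gives $\KL{\cN(\nu_k,S_k)}{p_1}\le\frac12(\xi_{2k}+Dd_{2k}^2)$. By Lemma~\ref{lem:combine},
\[
\KL{q^{4k}}{q^*}\le\Big[\tfrac32eDm+(1+m)\big(\tfrac e2M_0+\tfrac18D\big)\Big]\gamma^n\le5(1+m)(D+M_0)\gamma^n.\qedhere
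\]
\end{proof}

\subsection{Linearization of the IMF step}\label{app:linear}

We first describe the two operators. The operator $\cH$ is symmetric. By \eqref{eq:riccati}, for any $H\in\R^{D\times D}$ and $\hat H=V^{1/2}HV^{-1/2}$,
\begin{equation}\label{eq:Hform}
\langle H,\cH H\rangle=\Tr(H^\top VH\Sigma_0^{-1})+\tfrac12\|\hat H+\hat H^\top\|_F^2.
\end{equation}
So $\cH\succ0$. If $Ux=ux$ and $Vy=vy$, then $\cG(yx^\top)=g(u,v)\,yx^\top$, where $g(u,v)>0$ is the scalar version of \eqref{eq:G}. Matrices of this form provide an orthonormal basis, so $\cG$ is symmetric and $\cG\succ0$. In continuous time the substitution $w=vs$ gives $g(u,v)=\varphi(uv)$, where
\begin{equation}\label{eq:phi}
\varphi(z)=\int_0^\infty\frac{s\,ds}{(1+s)^2(1+zs)}=\frac{z-1-\log z}{(z-1)^2},\qquad\varphi(1)=\tfrac12.
\end{equation}
On a grid, $g(u,v)$ is a lower Riemann--Stieltjes sum of the bounded increasing function $(u+1/w)^{-1}$ against $-d(v+w)^{-1}$. Hence it increases under refinement, is at most $\varphi(uv)$, and tends to $\varphi(uv)$ as the mesh tends to zero.

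\begin{lemma}[Derivative of the IMF step]\label{lem:linear}
Let $q\in\Pi(p_0,p_1)$ and $E=A-I$. As $E\to0$,
\[
\tilde A-I=(\mathrm{Id}-\cH\cG)E+O(\|E\|^2).
\]
The operator $\mathrm{Id}-\cH\cG$ is diagonalizable, its eigenvalues are nonnegative, and the largest one is $\beta\in(0,1)$.
\end{lemma}

\begin{proof}
\textbf{Coordinates.} With the marginals fixed, the identity $d(C^{-1})=-C^{-1}(dC)C^{-1}$ gives $dA=V_q\,dP^\top U_q+A\,dP\,A$. So $\cH$ is the derivative of $P^\top\mapsto A$ at $q^*$. By \eqref{eq:J}, $dJ=\langle E,dP^\top\rangle$, and therefore
\begin{equation}\label{eq:Jquad}
J(q)=\tfrac12\langle E,\cH^{-1}E\rangle+O(\|E\|^3).
\end{equation}
By Lemma~\ref{lem:grid}, it suffices to carry out the next two parts on a grid.

\textbf{The derivative.} Let $\Psi_n$ be the regression matrix of $X_1$ on $X_{t_n}$ under $q^{\mathcal M}$. Then $\Psi_{N+1}=I$ and $\Psi_n=\Psi_{n+1}C_{t_{n+1},t_n}C_{t_n,t_n}^{-1}$. The matrix $\Psi_nC_{t_n,0}$ equals $\tilde P^\top$ for $n=1$ and $P^\top$ for $n=N+1$. Telescoping gives
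\begin{equation}\label{eq:telescope}
(P-\tilde P)^\top=\sum_{n=1}^N\Psi_{n+1}\Cov(X_{t_{n+1}},X_0\mid X_{t_n}),
\end{equation}
with conditional covariances taken under $q^{\mathcal R}$. By the transition law of the Brownian bridge,
\begin{equation}\label{eq:transition}
X_{t_{n+1}}=X_{t_n}+\frac{t_{n+1}-t_n}{1-t_n}\big(X_1-X_{t_n}+\chi_n\big),\qquad \chi_n\sim\cN\big(0,(w_{n+1}-w_n)^{-1}I\big).
\end{equation}
Here $\chi_n$ is independent of $(X_0,X_1,X_{t_n})$, and $\chi_N=0$. Write $U_n=U+w_n^{-1}$ and $V_n=V+w_n$. By \eqref{eq:posterior},
\begin{equation}\label{eq:cross}
\Cov(X_1,X_0\mid X_{t_n})=V_n^{-1}EU_n^{-1}+O(\|E\|^2).
\end{equation}
At $E=0$ we have $q^{\mathcal M}=q^{\mathcal R}$. The conditional mean of $(X_0,X_1)$ given $X_t$ is $\Gamma TX_t/\sqrt{t(1-t)}$. So $\Psi_n=V_n^{-1}/(1-t_n)+O(\|E\|)$ for $n\le N$. For $n<N$,
\[
\frac{t_{n+1}-t_n}{(1-t_n)(1-t_{n+1})}\,V_{n+1}^{-1}V_n^{-1}=(w_{n+1}-w_n)V_{n+1}^{-1}V_n^{-1}=V_n^{-1}-V_{n+1}^{-1},
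\]
while the term $n=N$ of \eqref{eq:telescope} is \eqref{eq:cross} itself. Thus $(P-\tilde P)^\top=\cG E+O(\|E\|^2)$. Applying $\cH$ proves the expansion.

\textbf{The spectrum.} By \eqref{eq:descent} and the chain rule,
\[
J(q)\ge\KL{q^{\mathcal R}}{q^{\mathcal M}}\ge\sum_{n=1}^N\MI(X_{t_{n+1}};X_0|X_{t_n})=\sum_{n=1}^N\MI(X_1+\chi_n;X_0|X_{t_n}).
\]
To second order, the mutual information of two Gaussian vectors is half the squared Frobenius norm of their normalized cross-covariance. Given $X_{t_n}$, the covariances of $X_0$ and $X_1+\chi_n$ at $E=0$ are $U_n^{-1}$ and $V_n^{-1}+(w_{n+1}-w_n)^{-1}$. Their cross-covariance is \eqref{eq:cross}. Since
\[
V_n^{-1}\big(V_n^{-1}+(w_{n+1}-w_n)^{-1}\big)^{-1}V_n^{-1}=V_n^{-1}-V_{n+1}^{-1},
\]
the sum equals $\frac12\langle E,\cG E\rangle+O(\|E\|^3)$. Comparison with \eqref{eq:Jquad} gives $\cG\preceq\cH^{-1}$. The operator $\cH\cG$ is similar to $\cH^{1/2}\cG\cH^{1/2}$. So it is diagonalizable, with eigenvalues in $(0,1]$.

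\textbf{Positivity of $\beta$.} If $\beta=0$, then $\cH=\cG^{-1}$. Let $x,y$ be unit top eigenvectors of $U,V$, and put $H=yx^\top$ and $z=\|U\|\|V\|$. By \eqref{eq:riccati}, $z>1$. The inequality $\log z>2(z-1)/(z+1)$ then gives
\[
\langle H,\cH H\rangle\le z+1<1/\varphi(z)\le\langle H,\cG^{-1}H\rangle,
\]
a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

\begin{proof}
Describe a nondegenerate Gaussian with first marginal $p_0$ by
\[
\z=(\z^{(1)},\z^{(2)},\z^{(3)})=(\nu-\mu_1,\ S-\Sigma_1,\ A-I).
\]
These states form an open convex set $\mathcal Z$. By \eqref{eq:AR}, \eqref{eq:update} and Lemmas~\ref{lem:grid} and~\ref{lem:corr}, one IPMF step is a real-analytic map $\Phi:\mathcal Z\to\mathcal Z$. Convergence of Gaussians in KL implies convergence of their parameters. So by Theorem~\ref{thm:global}, every orbit $\z_k=\Phi^k(\z_0)$ tends to $0$.

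\textbf{Separation of the three errors.} We claim that near $0$,
\begin{equation}\label{eq:separate}
\Phi(\z)^{(i)}=\cL_i(\z)\,\z^{(i)},\qquad i=1,2,3,
\end{equation}
where the linear operators $\cL_i(\z)$ depend analytically on $\z$. Moreover, each $\cL_i(0)$ is diagonalizable with nonnegative eigenvalues, and the largest ones are $\lambda_1=\alpha$, $\lambda_2=\alpha^2$ and $\lambda_3=\beta^2$.

Let $K,K'$ be the regression matrices in the two halves of the step. By \eqref{eq:update}, we can take $\cL_1=K'K$ and $\cL_2X=\cL_1X\cL_1^\top$. At $\z=0$,
\[
\cL_1(0)=P_*^\top\Sigma_0^{-1}P_*\Sigma_1^{-1}=\Sigma_1^{1/2}R_*^\top R_*\Sigma_1^{-1/2}.
\]
Since $\|R_*\|=\rho$, this proves the claim for $i=1,2$. Next, both IMF and IPF preserve the condition $A=I$, whatever the marginals. So $\Phi^{(3)}$ vanishes on $\{\z^{(3)}=0\}$, and we can take
\[
\cL_3(\z)=\int_0^1\big(\partial_{\z^{(3)}}\Phi^{(3)}\big)(\z^{(1)},\z^{(2)},s\z^{(3)})\,ds.
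\]
When both marginals are exact, $\Phi$ consists of two IMF steps. Hence $\cL_3(0)=(\mathrm{Id}-\cH\cG)^2$, and Lemma~\ref{lem:linear} completes the proof of the claim.

\textbf{The limits near $0$.} Extend the $\cL_i$ holomorphically. Choose norms on the three complexified spaces for which $\|\cL_i(0)\|=\lambda_i$, and let $|\z|$ be the maximum of the three norms. On a small complex ball, $\|\cL_i(\z)-\cL_i(0)\|\le c|\z|$ and $\|\cL_i(\z)\|\le\bar\lambda<1$. The ball is then invariant, and $|\z_k|\le\bar\lambda^k|\z_0|$.

Fix $i$, and put $y_k=\lambda_i^{-k}\z_k^{(i)}$ and $\mathcal T=\cL_i(0)/\lambda_i$. By \eqref{eq:separate},
\[
y_{k+1}=\mathcal Ty_k+\omega_k,\qquad|\omega_k|\le c\lambda_i^{-1}\bar\lambda^k|\z_0|\,|y_k|.
\]
Since $\|\mathcal T\|=1$, we get $\sup_k|y_k|=O(|\z_0|)$ and $|\omega_k|=O(\bar\lambda^k|\z_0|^2)$, uniformly on the ball. The powers $\mathcal T^k$ converge to the real, nonzero spectral projection $\mathcal P_i$ of $\cL_i(0)$ for $\lambda_i$. Therefore
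\[
y_k=\mathcal T^ky_0+\sum_{j<k}\mathcal T^{k-1-j}\omega_j\ \longrightarrow\ \Lambda_i(\z_0)=\mathcal P_i\z_0^{(i)}+O(|\z_0|^2)
\]
uniformly on the ball. The limit $\Lambda_i$ is holomorphic and does not vanish identically on real points.

\textbf{The limits from any start.} Each point of $\mathcal Z$ has a neighborhood that some $\Phi^n$ maps into the ball. On that neighborhood the limit exists and equals $\lambda_i^{-n}\Lambda_i\circ\Phi^n$. So each limit in \eqref{eq:limits} is a real-analytic function on the connected set $\mathcal Z$, and it is not identically zero. The zero set of such a function is Lebesgue null. By \eqref{eq:AR}, it is also null in the coordinates $(\nu_0,S_0,P_0)$. Degenerate starts form a null set and enter $\mathcal Z$ after one step, so the limits exist for them too.

Finally, both KL divergences are smooth in $\z$. They vanish to first order at $0$, and their Hessian there is the positive definite Fisher information. So both are comparable to $|\z_k|^2$ for large $k$. Since $\max\{\alpha,\alpha^2,\beta^2\}^{2k}=\max\{\rho,\beta\}^{4k}$, the last claim follows.
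\end{proof}

\subsection{Proofs for Section~\ref{sec:illustrations}}\label{app:illustrations}

\begin{proof}[Proof of Proposition~\ref{prop:examples}]
(a) The operator $\cH$ does not depend on the grid. By the discussion after \eqref{eq:phi}, $\cG$ increases under refinement and is largest in continuous time. Apply \eqref{eq:rates}.

(b) Return to the original units. By \eqref{eq:UV}, $U$ and $V$ have positive definite limits as $\eps\to0$. Then so does $\cG$, and $1-\beta=\Theta(\lambda_{\min}(\cH))$. For $D=1$ we have $\cH=UV+1$, which is of order one. For $D\ge2$, the first term of \eqref{eq:Hform} becomes $\eps\Tr(H^\top VH\Sigma_0^{-1})=\Theta(\eps)\|H\|_F^2$. The second term is nonnegative, and it vanishes when $\hat H$ is antisymmetric.

(c) Here $U=V=\rho^{-1}I$. The smallest eigenvalue of $\cH$ is $\rho^{-2}-1$, attained on antisymmetric matrices. The operator $\cG$ is multiplication by $\rho^2/(1+\rho)^2$ in the first case and by $\varphi(\rho^{-2})$ in the second. Substitute these into \eqref{eq:rates}.
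\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Both coordinates of $q^*$ have the same correlation $\rho$, with $\rho/(1-\rho^2)=r/\sqrt\kappa$. Thus
\[
U=\diag(x,\kappa x),\qquad V=\diag(\kappa x,x),\qquad x=\frac1{r(1-\rho^2)}=\frac1{\rho\sqrt\kappa}.
\]
Let $E_1=\left(\begin{smallmatrix}0&0\\1&0\end{smallmatrix}\right)$ and $E_2=E_1^\top$. Their span is invariant under $\cH$ and $\cG$, and in this basis
\[
\cH=\begin{pmatrix}x^2&1\\1&\kappa^2x^2\end{pmatrix},\qquad\cG=\diag\big(g(x,x),\,g(\kappa x,\kappa x)\big).
\]

(a) Test \eqref{eq:rates} on $E_1$. Using $\kappa^2x^4=\rho^{-4}$ and $1/(1-\rho^2)=1+\rho r/\sqrt\kappa$, we get
\[
1-\beta\le g(x,x)\,x^2(1-\rho^4)=g(x,x)\frac{1+\rho^2}{r^2(1-\rho^2)}\le2g(x,x)\Big(\frac1{r^2}+\frac1{r\sqrt\kappa}\Big)\le\frac{4g(x,x)}\eta.
\]
On a grid, the $n$-th term of $g(x,x)$ is at most $w_n/(x+w_n)\le1$, so $g(x,x)\le N$. In all cases $g(x,x)\le\varphi(x^2)$ and $1/x\le\min\{r,\sqrt\kappa\}$. The function $\varphi$ is decreasing, and for $z<1$,
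\[
\varphi(z)\le\int_0^\infty\frac{ds}{(1+s)(1+zs)}=\frac{\log(1/z)}{1-z}\le1+\log\frac1z.
\]
Hence $g(x,x)\le\ell$.

(b) Fix $\kappa$ and let $r\to\infty$. Then $x^2\to1/\kappa$, and on the span of $E_1,E_2$,
\[
\cH\cG\to\begin{pmatrix}\varphi(1/\kappa)/\kappa&\varphi(\kappa)\\\varphi(1/\kappa)&\kappa\varphi(\kappa)\end{pmatrix}.
\]
This matrix has determinant $0$ and, by \eqref{eq:phi}, trace $1$. So it is idempotent, and the $E_2$-coefficient of $(\mathrm{Id}-\cH\cG)^2E_1$ tends to $-\varphi(1/\kappa)$. Since $\varphi(1/\kappa)\to\infty$ as $\kappa\to\infty$, we can choose first $\kappa$ and then $r$ so that $\|(\mathrm{Id}-\cH\cG)^2E_1\|>c$. By Lemma~\ref{lem:linear}, the start in $\Pi(p_0,p_1)$ with $A_0=I+sE_1$ has the required property for all small $s>0$.
\end{proof}

\end{document}
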